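# Global Attractivity of the 1-cycle is Undecidable for Third-order Compartment Chains under Non-monotone Pulse-modulated Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impulsive output corridor control rests on a periodic solution, the 1-cycle, whose output stays in the prescribed corridor. For a first-order plant, an exact test tells whether this solution attracts all others. This paper proves that no algorithmic test exists for a chain of three compartments. The plant is any fixed chain with rational parameters and distinct elimination rates. Only the two modulation functions vary. They are continuous, given by finite interpolation tables, and not required to be monotone. Global attractivity is then undecidable, even when the 1-cycle is known to be unique and locally exponentially stable. It is also undecidable whether all solutions meet a given corridor at steady state. Both results extend to longer chains whose rate differences are pairwise distinct. As a consequence, global attractivity can fail although the closed loop has no other cycle.

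## I. INTRODUCTION

In discrete dosing, a measurement taken at the time of a dose determines its size and the waiting time until the next one. A chain of compartments under such feedback, with monotone modulation functions, is the Impulsive Goodwin's Oscillator (IGO) [2], [3]. Its simplest periodic solution, the 1-cycle, is the basis of output corridor control [4]. For the third-order chain, every positive corridor is spanned by a 1-cycle [5].

The design is useful only if the solutions converge to that cycle. Local stability is decided by the eigenvalues of a Jacobian. It does not settle the matter, since the closed loop can be bistable or chaotic [6]. Medvedev and Proskurnikov [1] obtained conditions of global attractivity for the first-order plant, both for monotone and for general Lipschitz modulation functions. They point out that the third-order design guarantees only local stability. The question is whether non-local attractivity analysis can be completed for the third-order plant.

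Stability is known to be undecidable in several large classes of systems. The closest result is that of Blondel, Bournez, Koiran, and Tsitsiklis [7] for continuous piecewise affine maps of $\mathbb R^3$. Later results cover neural network feedback [8], linear model predictive control [9], and polynomial vector fields [10], [11]. There, the whole system can be built to suit the reduction. In the dosing problem, the plant is prescribed and stable, one scalar is measured per impulse, and past measurements are not stored.

*Contributions.* First, global attractivity of the 1-cycle is proved undecidable for every fixed third-order chain with rational parameters and distinct rates, and for non-resonant longer chains. The controllers belong to the general class of [1], where monotonicity is not imposed. Second, it suffices to alter any given globally attractive tabulated design on an arbitrarily short interval of output values. Third, the absence of other cycles, which is decisive for the first-order plant, is shown to be insufficient in order three.

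The coding of a tape by two real numbers follows Moore [12]. The use of machine mortality, and of an extra coordinate to dispose of invalid states, follows [7]. The new part is the realization of such a computation by output modulation of a prescribed plant, without creating any other recurrent motion.

## II. PROBLEM FORMULATION

Consider a chain of $m$ compartments
$$
\dot x=Ax,\qquad y=Cx,\qquad x(0)\in\mathbb R^m_+ . \tag{1}
$$
Here $A$ is a rational lower bidiagonal matrix with positive subdiagonal, $C=e_m^\top$, and $e_i$ are the coordinate vectors. The diagonal of $A$ consists, in any order, of the numbers $-a_i$, where $0<a_1<\dots<a_m$. With $B=e_1$ and $y_n=y(t_n^-)$, the feedback is
$$
x(t_n^+)=x(t_n^-)+F(y_n)B,\qquad t_{n+1}=t_n+\Phi(y_n), \tag{2}
$$
$$
0<F_1\le F(\cdot)\le F_2,\qquad 0<\Phi_1\le\Phi(\cdot)\le\Phi_2 . \tag{3}
$$

A controller is called **tabulated** if it satisfies (3) and the functions $F$ and $S=\mathrm e^{-\Phi}$ are continuous and piecewise affine on $[0,\infty)$, with finitely many vertices whose coordinates are algebraic numbers. Such a controller is Lipschitz and has a finite exact description.

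**Attractivity verification problem.** For a fixed plant (1), decide from a tabulated controller whether the closed loop has a globally attractive 1-cycle.

A companion problem is to decide whether all solutions meet a given corridor at steady state:
$$
0<y^*_{\min}\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le y^*_{\max}. \tag{4}
$$

The negative results require the following condition.

**Assumption 1.** Either $m=3$, or $m>3$ and the differences $a_i-a_l$, $i\ne l$, are pairwise distinct.

## III. Background results

### The return map and 1-cycles

The plant is positive, controllable, and observable. Its impulse response is
$$
g(t)=C\mathrm e^{At}B=\sum_i r_i\mathrm e^{-a_it},
$$
where $r_i$ is a fixed positive multiple of $\prod_{l\neq i}(a_l-a_i)^{-1}$. One has $g(t)>0$ for $t>0$. For $m\ge3$,
$$
r_1>0>r_2,\qquad CB=\sum_i r_i=0,\qquad \sum_i r_ia_i=0 .
$$

Write $M(s)=\mathrm e^{-A\ln s}$. The states $x_n=x(t_n^-)$ are iterates of the **return map**
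$$
Q(x)=M(S(Cx))\,\bigl(x+F(Cx)B\bigr).
$$
A 1-cycle corresponds to a fixed point of $Q$. As in [1], it is **globally attractive** if all orbits of $Q$ in $\mathbb R_+^m$ converge to that point.

A pair $v=(\lambda,s)$, with dose $\lambda$ and interval $T=-\ln s$, is called an **input**. The controller is thus the function $v(y)=(F(y),S(y))$. A constant input produces a globally attractive, exponentially stable 1-cycle with sampled output
$$
\Psi(v)=\lambda h(T),\qquad h(T)=\sum_{k\ge1}g(kT).
$$

The entries of $M(s)$ are rational combinations of the powers $s^{a_i}$, so $Q$ is semialgebraic for a tabulated controller. By Tarski's theorem [15], first-order statements about real numbers with algebraic coefficients are decidable. A solvable system of such conditions has an algebraic solution, which can be computed.

### The first-order plant

The next fact is classical in substance and is included for comparison.

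**Proposition 1.** For $m=1$, a globally attractive 1-cycle exists if and only if $Q(Q(x))=x$ has exactly one solution $x\geq0$. Hence the verification problem is decidable.

*Proof.* By (3), $Q$ maps $[0,R]$ into itself for all large $R$. Coppel's theorem [14] states that every orbit of a continuous self-map of a compact interval converges if there is no point of least period two. This gives sufficiency, and necessity is clear. The condition is a first-order statement. ∎

### Machines and shear programs

A Turing machine is **reversible** if its step map is injective. It is **mortal** if it halts from every configuration, that is, from every state and every content of the infinite tape. Mortality of reversible machines is undecidable [13].

A **program** is a finite list of instruction pairs, executed cyclically on a point $(\xi_1,\xi_2)$. An instruction $(D,\varphi)$ consists of a nonempty finite union $D$ of compact intervals and a bounded continuous piecewise affine function $\varphi$, both given by finitely many rational numbers.

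The first instruction of a pair tests whether $\xi_2\in D$ and adds $\varphi(\xi_2)$ to $\xi_1$. The second acts in the same way with the coordinates exchanged. A program is **immortal** if some point passes all tests forever.

**Lemma 1.** From a reversible machine one can compute a program that is immortal if and only if the machine is not mortal.

*Proof.* Let $\beta$ be twice the size of the alphabet $\{0,1,\dots\}$. Code an infinite word by $\langle w\rangle=\sum_{k\geq1}2w_k\beta^{-k}$. The words with a given prefix of length $k$ are coded in an interval of length $\beta^{-k}$, and these intervals are disjoint. Code a configuration with state $q\in\mathbb N$ by $(2q+\langle\text{left tape}\rangle,\langle\text{right tape}\rangle)$.

The state and two letters on each side determine a **cell** $I_\alpha\times J_\gamma$. The intervals $I_1,I_2,\dots$ are disjoint, and so are the intervals $J_\gamma\subset[0,1]$.

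Number the non-halting combinations of a state and the first letters on both sides by $i=1,2,\dots$. Combination $i$ occupies a union $R_i$ of cells. On it, the machine step is a rational affine map $G_i$ with linear part $\operatorname{diag}(\beta^k,\beta^{-k})$, $k\in\{0,\pm1\}$. The resulting configurations are exactly those of a union $R_i'$ of cells. By reversibility, the sets $R_i'$ are disjoint.

Take a large integer $L$ and apply three instructions:

1. Test $\xi_1\in\bigcup I_\alpha$ and add $2\alpha$ to $\xi_2$. Now $\xi_2$ identifies the cell.
2. Test that the cell belongs to some $R_i$, and add $iL$ to $\xi_1$. Now $\xi_1$ identifies $i$ and $\alpha$.
3. Test $\xi_1\in\bigcup(I_\alpha+iL)$ and add $iL-2\alpha$ to $\xi_2$.

These translate each $R_i$ by $(iL,iL)$ and reject all other points.

Each $G_i$ has determinant one, so it is a product of six alternating rational affine shears. Conjugate these by the translation $(iL,iL)$. For large $L$, both coordinates of all intermediate images stay in $[iL-L/3,iL+L/3]$. Six instructions therefore perform the shears for all $i$ simultaneously.

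Finally, apply the inverses of instructions 1–3, built for the sets $R_i'$, in reverse order. The inverse of $(D,\varphi)$ is $(D,-\varphi)$. Insert idle instructions to make the two types alternate.

One pass of this program maps $\xi\in R_i$ to $G_i(\xi)$ if $G_i(\xi)\in R_i'$, and rejects all other points. Hence the code of a non-halting configuration passes forever.

Conversely, decode any point by reading letters from each coordinate as long as they are defined, and padding with zeros. Decoding commutes with adding a first letter and with removing a defined first letter. A point that passes forever thus yields an infinite run of the machine. ∎

## IV. Global Attractivity of 1-cycle

**Theorem 1.** Let plant (1) satisfy Assumption 1. Fix $\delta>0$ and a tabulated reference controller $(F_*,\Phi_*)$ with a globally attractive 1-cycle. There is an algorithm that converts any reversible Turing machine into a tabulated controller $(F,\Phi)$, not necessarily monotone, with the following properties.

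(i) $F=F_*$ and $\Phi=\Phi_*$ on $[\delta,\infty)$. Bounds (3) hold with constants independent of the machine.

(ii) The reference 1-cycle is the only 1-cycle of the closed loop. The two return maps coincide near its fixed point.

(iii) If the machine is mortal, this 1-cycle is globally attractive.

(iv) Otherwise, some positive solution satisfies $y(t)<\delta$ for all $t\geq t_0$.

The proof occupies Sections V and VI.

**Corollary 1.** For each plant satisfying Assumption 1, the attractivity verification problem is undecidable. For each corridor $0<y^*_{\min}<y^*_{\max}$, it is also undecidable whether all solutions satisfy (4). Both statements hold even among tabulated controllers whose 1-cycle is unique, is locally exponentially stable, and has its output in the corridor.

*Proof.* As $T\to0$, the sum $T\sum_{k\ge0}g(t+kT)$ tends to $\int_0^\infty g$ uniformly in $t\in[0,T]$. Hence some constant algebraic input has its 1-cycle in the corridor. Use it as the reference, take $\delta<y^*_{\min}$, and apply Theorem 1 and [13]. ∎

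For $m=3$ and rational corridor bounds, the reference can be chosen corridor-spanning, by [5, Theorem 3] and Tarski's theorem.

**Corollary 2.** Under Assumption 1, there is a tabulated controller for which the only periodic orbit of $Q$ is a locally exponentially stable fixed point, and this point is not globally attractive.

*Proof.* Use a constant reference. By compactness of the configuration space, a mortal machine halts within a uniform number of steps, so mortality can be confirmed by a finite search. A second periodic orbit of $Q$ can also be found by a finite search, using Tarski's theorem for each period, and it rules out mortality. If every non-mortal machine produced such an orbit, running both searches would decide mortality. ∎

## V. Controller design

The controller is built near an auxiliary regime with small, infrequent doses. A long periodic motion, the **clock**, passes through distinct output values. The measurement thus reveals the current phase, and each phase can have its own feedback law. These laws execute the program on small deviations from the clock. Having both amplitude and frequency modulation makes it possible to expel all solutions that do not follow the program.

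### An auxiliary regime

For a period $T^\circ$ with $s^\circ=\mathrm e^{-T^\circ}$ rational, set
$$
v^\circ=(1,s^\circ),\quad M=M(s^\circ),\quad x^\circ=(I-M)^{-1}MB,\quad \omega=C(I-M)^{-1}.
$$
Write $h,h'$ for $h(T^\circ),h'(T^\circ)$. All entries of $x^\circ$ are positive, and $y^\circ=Cx^\circ=h$.

Let $\Gamma$ be the derivative of $M(s)(x^\circ+\lambda B)$ with respect to $v$ at $v^\circ$. Then $\Psi'(v^\circ)=\omega\Gamma$. The input directions $f_1=(1/h,0)$ and $f_0=(-h'/h,-s^\circ)$ satisfy
$$
\Gamma f_1=\frac{MB}h,\qquad \Gamma f_0=b\triangleq Ax^\circ-\frac{h'}hMB,\qquad \omega\Gamma f_1=1,\qquad \omega b=0 .
$$
Define
$$
\tilde M=M+\frac{MBC}h,\qquad X(z)=(zI-\tilde M)^{-1}b,\qquad H(z)=CX(z),
$$
and the polynomials $\chi(z)=\det(zI-\tilde M)=\sum_l\chi_lz^l$ and $\nu(z)=\chi(z)H(z)=\sum_l\nu_lz^l$.

**Lemma 2.** For all sufficiently large $T^\circ$, the following hold.

(a) The numbers $CMB$, $CM^{-1}B$, $Cb$, and $CM^{-1}b$ are nonzero.

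(b) The only root of $\chi$ on the unit circle is $1$, and $\chi(0)\neq0$. On that circle, the rational function $H$ is finite and injective, and it omits the values $0$ and $H(0)$.

(c) If $|z|=1$ and $\operatorname{Re}z\le0$, then $\operatorname{Re}\bigl[(z-1)\,\omega AM(I-M)^{-1}X(z)\bigr]>0$.

*Proof.* Use coordinates in which $A=\operatorname{diag}(-a_i)$, $C=(1,\dots,1)$, and $B=(r_i)$. Put $p_i=\mathrm e^{-a_iT^\circ}$ and let $T^\circ\to\infty$. Then $h'/h\to-a_1$ and
$$
b_i=r_ip_i\Bigl(-\frac{a_i}{1-p_i}-\frac{h'}h\Bigr).
$$
Thus $b_2\sim r_2p_2(a_1-a_2)>0$, and $b_i=o(b_2)$ for $i\ge3$. From $\omega b=0$ one obtains $b_1\sim-b_2$.

Consequently, $\beta_k\triangleq CM^kb\sim b_1p_1^k$ uniformly in $k\ge1$. Since $\sum_{k\ge0}\beta_k=\omega b=0$, also $Cb\sim-\beta_1$. Further, $CMB>0$, $CM^{-1}B\sim r_m/p_m$, and
$$
CM^{-1}b=-\sum_i\frac{r_ia_ip_i}{1-p_i}\sim-r_1a_1p_1 .
$$
This proves (a).

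Put $g_k=g(kT^\circ)/h$ and $\hat g(z)=\sum_{k\ge1}g_kz^{-k}$. Then $\sum_{k\geq1} g_k=1$ and $g_k=O(p_1^{k-1})$. With $\sigma_k=1+z^{-1}+\dots+z^{1-k}$,
$$
\frac{\chi(z)}{\det(zI-M)}=1-\hat g(z)=(1-z^{-1})\sum_{k\ge1}g_k\sigma_k ,
$$
$$
H(z)=\frac{C(zI-M)^{-1}b}{1-\hat g(z)}=-\frac1z\,\frac{\sum_{k\ge1}\beta_k\sigma_k}{\sum_{k\ge1}g_k\sigma_k}.
$$
On the unit circle, $\sum g_k\sigma_k\to1$ and $-H(z)/\beta_1\to1/z$ in the $C^1$ norm. This locates the roots of $\chi$ and shows that $H$ is eventually nonzero and injective there.

Since $CB=0$, one has $\det\tilde M=\det M\neq0$ and $H(0)=-CM^{-1}b$. The latter is of order $p_1$, whereas $H=O(p_1p_2)$ on the circle. This proves (b).

For (c), the identity $\omega\tilde M=\omega$ gives $\omega X(z)=0$. Writing $\kappa_i=a_ip_i/(1-p_i)$, one obtains
$$
\omega AM(I-M)^{-1}X=\sum_{i\ge2}\frac{(\kappa_1-\kappa_i)X_i}{1-p_i},\qquad X_i=\frac{b_i+r_ip_iH/h}{z-p_i}.
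$$
The sum equals $\kappa_1b_2z^{-1}(1+o(1))$ uniformly in $z$. It remains to note that $\operatorname{Re}(1-z^{-1})\ge1$. ∎

From now on, $F_1,F_2,\Phi_1,\Phi_2$ denote rational bounds (3) for the reference controller. Fix $T^\circ\ge\Phi_2+1$ as in Lemma 2.

Replacing $F(y),\Phi(y)$ by $cF(y/c),\Phi(y/c)$ multiplies all solutions by $c$. After such a scaling of the reference and of $\delta$, with $c$ a large integer, one may assume
$$
F_1\ge2,\qquad F_1\min_{[\Phi_1,T^\circ]}g>2y^\circ,\qquad \delta>2\sup_{t\ge0}C\mathrm e^{At}(x^\circ+B)\ge2y^\circ . \tag{5}
$$

### Assigning matrices by output gains

A **word** is a sequence of real gains $k_1,\dots,k_N$. Its **product** is $W_N\cdots W_1$, where $W_j=M(I+k_jBC)$. The determinant of the product is $(\det M)^N$. A word is **regular** if the derivative of the product with respect to the gains has rank $m^2-1$.

Periodic output gains were used for pole assignment in [17]. Here the whole matrix has to be assigned. The tool is a theorem of San Martin and Tonelli [16]: *a subsemigroup of $SL(m,\mathbb R)$ that has nonempty interior and acts transitively on the real projective space is the whole group.*

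**Lemma 3.** Regular words exist. There is $N_*$ such that every real matrix with determinant $(\det M)^{N_*}$ is the product of a word of length $N_*$.

*Proof.* The first claim follows by a standard accessibility argument, cf. [18]. Take a word at which the rank is maximal among words of all lengths. The products of nearby words form a manifold $\Sigma$. Appending $j$ zeros and a gain $k$ changes $W\in\Sigma$ into $M^{j+1}(I+kY_j)W$, where $Y_j=M^{-j}BCM^j$. By maximality, the vector fields $W\mapsto Y_jW$ are tangent to $\Sigma$. So are their Lie brackets.

In the coordinates of Lemma 2, Vandermonde's determinant shows that the span of the $Y_j$ contains, for each $\alpha$, the matrix
$$
\sum_{a_i-a_l=\alpha}r_i\,e_ie_l^\top .
$$
If the differences are distinct, this gives every $e_ie_l^\top$ with $i\neq l$. Otherwise, $m=3$ and $a_2-a_1=a_3-a_2$. Then $\alpha=0$ gives $r_1\operatorname{diag}(1,-2,1)$, and a bracket with this matrix separates the two-term sums. In both cases the $Y_j$ generate $\mathfrak{sl}(m,\mathbb R)$, so the word is regular.

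Normalize all products by positive scalars to determinant one. They form a semigroup $\mathcal S$ with nonempty interior.

By observability, zero gains take any $x\ne0$ to a state $x_0$ with $Cx_0\ne0$. Consider $x_{j+1}=M(x_j+Bu_j)$ for $0\le j<m$. Since $CMB\ne0$, all outputs $Cx_j$ are nonzero for a dense set of sequences $(u_j)$. Those sequences are realized by the gains $u_j/(Cx_j)$. By controllability, the corresponding states $x_m$ are dense in $\mathbb R^m$.

Thus the $\mathcal S$-orbit of any line is dense. It meets the open set of lines that $\operatorname{int}\mathcal S$ can map to a given line. Hence $\mathcal S$ is transitive, and $\mathcal S=SL(m,\mathbb R)$.

Let $\mathcal S_N$ be the set of normalized products of length $N$. Follow a regular word by a word realizing its normalized inverse. This shows that some $\mathcal S_{N_0}$ is a neighborhood of $I$. Its powers increase and exhaust the connected group, so some $\mathcal S_{N_1}$ contains all signed permutation matrices of determinant one.

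Since $CB=0$, one has $\mathcal S_{N_1}(I+kBC)=\mathcal S_{N_1}$. In the original coordinates, $BC=e_1e_m^\top$. Hence $\mathcal S_{2N_1}$ contains all matrices $I+ke_ie_l^\top$, $i\neq l$. Gaussian elimination writes any element of $SL(m,\mathbb R)$ as a product of a fixed number of these. ∎

Choose matrices $E_0,E_1,E_2$ with positive determinants such that
$$
CE_0=e_3^\top,\qquad E_1e_1=B,\quad CE_1=e_2^\top,\qquad E_2e_2=B,\quad CE_2=e_1^\top . \tag{6}
$$
In the coordinates $\xi=E_1^{-1}x$, the controller measures $\xi_2$ and acts on $\xi_1$. For $E_2$, the roles are exchanged.

Require also that each row $\zeta^{[i]}=e_3^\top E_i^{-1}$ be nonzero on $MB$, $M^{-1}B$, $b$, and $M^{-1}b$. For $i=0$, this is Lemma 2(a). For $i=1,2$, take $\zeta^{[i]}$ annihilating $B$, close to $\pm C$, and independent of $C$. This is possible because $m\ge3$. The choice of sign makes the determinant positive.

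Put $E_3=E_0$ and $Z_\mu=\operatorname{diag}(1,1,\mu,1,\dots,1)$.

**Lemma 4.** There are three words of a common length $N$, called **links** $i=0,1,2$, with the following properties. Link $i$ has $k_1=0$ and is regular with respect to the other gains. Its product is $E_{i+1}Z_{\mu_i}E_i^{-1}$ with $\mu_i>0$, and
$$
\zeta_j\,b\ne0,\qquad \zeta_j\triangleq\zeta^{[i]}(W_j\cdots W_1)^{-1},\qquad 1\le j\le N. \tag{7}
$$

*Proof.* Let $N_0$ be a length at which regular words exist. They then form an open dense set. Compose the link of the gain $0$, a prefix of length $N_0$, a middle of length $N_*$, and a suffix of length $N_0$. The determinant fixes $\mu_i>0$.

The row $\zeta_1=\zeta^{[i]}M^{-1}$ is nonzero on $b$ and $B$. The recursion
$$
\zeta_j=\zeta_{j-1}M^{-1}-k_j(\zeta_{j-1}B)\,CM^{-1}
$$
and Lemma 2(a) show that this persists along a generic prefix.

The required final row $\zeta_N=\zeta^{[i+1]}/\mu_i$ is nonzero on $b$ and $MB$. The recursion
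$$
\zeta_{j-1}=\zeta_jM+k_j(\zeta_jMB)\,C
$$
shows that this persists backwards along a generic suffix.

Choose such a prefix and suffix, both regular. Choose the middle by Lemma 3 to obtain the required product.

On the middle part, (7) asks that $\zeta_{1+N_0}$ avoid finitely many hyperplanes. By regularity, an arbitrarily small change of the prefix achieves this, and a small change of the suffix restores the product. The remaining conditions are open and are preserved. ∎

The three links in succession form a **round** of $3N$ steps. One round will execute one instruction pair. Repeat the program of Lemma 1 four times, and let $P$ be $3N$ times the resulting number of pairs. Thus $4$ divides $P$.

Below, $\varepsilon>0$ is a small rational number. The constants in $O(\cdot)$ may depend on the program, but not on $\varepsilon$.

### The clock

**Lemma 5.** There are real numbers $\eta_j,w_j$, indexed by $j\in\mathbb Z/P\mathbb Z$, with all $\eta_j$ distinct, for which the following hold.

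(a) Put $\ell=P^m+m$. If indices $j_0,\dots,j_{\ell-1}$ satisfy
$$
\sum_{l=0}^m\bigl(\chi_l\,\eta_{j_{n+l}}-\nu_l\,w_{j_{n+l}}\bigr)=0,\qquad 0\le n<\ell-m, \tag{8}
$$
then either $j_n=j_0$ for all $n$, or $j_n=j_0+n$ for all $n$.

(b) There are inputs $\bar v_j=v^\circ+\varepsilon(\eta_jf_1+w_jf_0)+O(\varepsilon^2)$ whose $P$-periodic plant response $\bar x_j=x^\circ+O(\varepsilon)$ has outputs $\bar y_j=y^\circ+\varepsilon\eta_j+O(\varepsilon^2)$ satisfying
$$
\Psi(\bar v_j)-\bar y_j=q\varepsilon^2+O(\varepsilon^3),\qquad q>0. \tag{9}
$$

*Proof.* The number $z_0=-\mathrm e^{-2\pi\mathrm i/P}$ is a primitive $P$-th root of unity with $\operatorname{Re}z_0\le0$. Set
$$
w_j=\operatorname{Re}(\gamma z_0^j),\qquad \eta_j=\operatorname{Re}\bigl(\gamma z_0^jH(z_0)\bigr).
$$
The left side of (8) is the real part of $\gamma\sum_l(\chi_lH(z_0)-\nu_l)z_0^{j_{n+l}}$, and this sum takes finitely many values. Choose $\gamma\in\mathbb C$ outside finitely many real lines, so that the $\eta_j$ are distinct and the real part vanishes only when the sum does.

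(a) The sequence $z_0^{j_n}$ now obeys a linear recurrence with characteristic polynomial $\chi(z)(H(z_0)-H(z))$. By Lemma 2(b), this polynomial has degree $m$ and a nonzero constant term. Its only roots on the unit circle are $1$ and $z_0$.

Two of the $P^m+1$ blocks of $m$ consecutive indices coincide. The recurrence is uniquely solvable in both directions, so its solution is periodic. Therefore $z_0^{j_n}=\alpha+\beta z_0^n$. This has modulus one for $n=0,1,2$, which forces $\alpha\beta=0$.

(b) Take $\bar v_j=v^\circ+\varepsilon(\eta_jf_1+w_jf_0)+\varepsilon^2\alpha_jf_1$, with $\alpha_j$ to be chosen. The periodic response depends smoothly on the inputs, and linearization gives
$$
\bar x_j=x^\circ+\varepsilon\operatorname{Re}\bigl(\gamma z_0^jX(z_0)\bigr)+O(\varepsilon^2).
$$
The first-order terms of $\Psi(\bar v_j)$ and $\bar y_j$ agree. Hence
$$
\Psi(\bar v_j)-\bar y_j=\varepsilon^2\Bigl(q_j+\alpha_j-\sum_{k\ge1}g_k\alpha_{j-k}\Bigr)+O(\varepsilon^3),
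$$
with $q_j$ independent of the $\alpha$'s. On the unit circle, $1-\hat g$ vanishes only at $1$. The $\alpha_j$ can therefore be chosen to make all the brackets equal to the mean $q$ of the $q_j$.

To find the sign of $q$, write $\bar v_j=(\bar\lambda_j,\bar s_j)$ and $M_j=M(\bar s_j)$. Put $\tau_j=(I-M_j)^{-1}(\bar x_{j+1}-\bar x_j)$. Then $C\tau_j=\Psi(\bar v_j)-\bar y_j$ and $\sum_j(I-M_j)\tau_j=0$. Since $C=\omega(I-M)$ and $M_j-M=\varepsilon w_jAM+O(\varepsilon^2)$,
$$
\sum_jC\tau_j=\omega\sum_j(M_j-M)\tau_j
=\frac{\varepsilon^2P|\gamma|^2}{2}\operatorname{Re}\bigl[(z_0-1)\,\omega AM(I-M)^{-1}X(z_0)\bigr]+O(\varepsilon^3).
$$
Thus $q>0$ by Lemma 2(c). ∎

### Design of modulation functions

Lay the rounds over the phases $j=0,\dots,P-1$. Since $M_j=M+O(\varepsilon)$, regularity and the implicit function theorem allow the gains of each link to be corrected by $O(\varepsilon)$, keeping the first gain zero. After the correction, the matrices
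$$
W_j=M_j(I+k_jBC)
$$
have product exactly $E_{i+1}Z_\mu E_i^{-1}$ over each link of type $i$. Here $\mu=\mu_i+O(\varepsilon)$ is fixed by the determinant.

Within a round, count the steps from zero and define $\zeta_0=C$, $\zeta_{j+1}=\zeta_jW_j^{-1}$. By (7), $\zeta_{j+1}b\ne0$ at $\varepsilon=0$. Hence there is a direction $u_j\in f_1+\mathbb Rf_0$, independent of $\varepsilon$, such that
$$
\omega\Gamma u_j=1,\qquad \zeta_{j+1}\Gamma u_j=1+O(\varepsilon). \tag{10}
$$
Both modulations are used to meet these two conditions.

Assign a pair $(D_j,\varphi_j)$ to each phase as follows.

- At step $0$ of a round, take $D_j=\{0\}$ and $\varphi_j=0$.
- At steps $N$ and $2N$, take the two instructions of the current pair.
- At all other steps, take $D_j=[-L,L]$ and $\varphi_j(\theta)=k_j\theta$.

The tests confine every infinite run of the program to a square that can be computed from the program. Choose an integer $L$, independent of small $\varepsilon$, that exceeds $|CWE_i\xi|$ whenever $W$ is a partial product of a link of type $i$ and $\xi=(\xi_1,\xi_2,0,\dots,0)^\top$ with $(\xi_1,\xi_2)$ in that square.

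Let $\kappa$ bound all $|\varphi_j(0)|$ and all Lipschitz constants of the $\varphi_j$. Fix an integer
$$
K\ge\max\{h\kappa+2,\ 5(\det M)^{-3N}\}.
$$
Put $c=\frac14\min_{j\ne l}|\eta_j-\eta_l|$. The intervals $U_j=[\bar y_j-c\varepsilon,\bar y_j+c\varepsilon]$ are separated by gaps of length at least $c\varepsilon$. On $U_j$, define
$$
v(y)=\bar v_j+\bigl(\varepsilon^3\varphi_j(\theta),\,0\bigr)+d\,u_j,\qquad
\theta=\frac{y-\bar y_j}{\varepsilon^3},\qquad d=K\varepsilon^3\operatorname{dist}(\theta,D_j). \tag{11}
$$
The **penalty** $d\geq0$ vanishes exactly when the test $\theta\in D_j$ is passed.

Let $J=[y^\circ/2,\,3y^\circ/2]$. Set $v=(F_1,s^\circ)$ on $[0,y^\circ/2]$ and at $3y^\circ/2$. Use the reference controller on $[2y^\circ,\infty)$, and interpolate affinely on the remaining intervals. For small $\varepsilon$, this gives
$$
1/2\le F\le F_2,\qquad \Phi_1\le\Phi\le T^\circ+1 .
$$

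On $J$, the function $v$ has Lipschitz constant $O(1)$, and $S=s^\circ+O(\varepsilon)$. Moreover, for some $c_1>0$ independent of $\varepsilon$,
$$
\omega\Gamma\bigl(v(y)-v^\circ\bigr)-(y-y^\circ)\ge c_1\rho(y)-O(\varepsilon^2),\qquad y\in J, \tag{12}
$$
where $\rho(y)=\min_j|y-\bar y_j|$.

Indeed, on $U_j$ the left side is at least $(K-h\kappa-1)|y-\bar y_j|-O(\varepsilon^2)$. At the ends of $J$, it is at least $y^\circ/2$ by (5). It is affine on each remaining piece of $J$. On the two outer pieces $\rho$ is affine too, and on the inner ones $\rho=O(\varepsilon)$. This proves (12).

## VI. Non-local Analysis of the Closed Loop

Let $\Omega\subset\mathbb R^m_+$ be a **minimal set** of $Q$ with $C\Omega\subset J$. This means that $\Omega$ is nonempty and compact, $Q(\Omega)=\Omega$, and every orbit in $\Omega$ is dense in it. By (3), $\Omega$ lies in a ball independent of $\varepsilon$. The **label** $j_n$ of a state $x_n$ is the index of a point $\bar y_j$ nearest to $y_n$.

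### Locking to the clock

**Lemma 6.** For small $\varepsilon$, every orbit in $\Omega$ satisfies $x_n=x^\circ+O(\varepsilon)$, $y_n\in U_{j_n}$, and $j_{n+1}=j_n+1$ for all $n$.

*Proof.* Since $S=s^\circ+O(\varepsilon)$ on $J$, one has on $\Omega$
$$
Q(x)-x^\circ=M(x-x^\circ)+\Gamma(v-v^\circ)+R,\qquad R=O\bigl(\varepsilon(|x-x^\circ|+|v-v^\circ|)\bigr), \tag{13}
$$
where $v=v(Cx)$. For $V(x)=\omega(x-x^\circ)$, inequality (12) gives
$$
V(Q(x))-V(x)\ge c_1\rho(Cx)-O(\varepsilon^2)-O(|R|). \tag{14}
$$

*Step 1: localization.* To begin with, $R=O(\varepsilon)$. Suppose that an orbit segment has $V(x_m)-V(x_0)\le O(\varepsilon)$. By (14), the outputs $y_0,\dots,y_{m-1}$ equal $y^\circ+O(\varepsilon)$. The corresponding inputs then equal $v^\circ+O(\varepsilon)$. By (13) and observability, $x_0,\dots,x_m$ equal $x^\circ+O(\varepsilon)$.

Apply this to a segment that starts at a maximum of $V$ on $\Omega$, and to one that ends at a minimum. It follows that $V=O(\varepsilon)$ on $\Omega$. The argument then applies to every segment. Hence $x=x^\circ+O(\varepsilon)$ and $R=O(\varepsilon^2)$ throughout $\Omega$.

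*Step 2: the labels are constant or consecutive.* Put $\Delta(x)=V(Q^\ell(x))-V(x)$, so that $\Delta\ge-O(\varepsilon^2)$. Suppose that $\Delta(x_0)\le\tau$, where $\varepsilon^2\le\tau\le\varepsilon^{3/2}$. By (14), $\rho(y_n)=O(\tau)$ for $0\le n<\ell$. By (13) and the Lipschitz bound on $v$, the vectors $X_n=(x_n-x^\circ)/\varepsilon$ satisfy
$$
X_{n+1}=\tilde MX_n+bw_{j_n}+O(\tau/\varepsilon),\qquad CX_n=\eta_{j_n}+O(\tau/\varepsilon).
$$
This has two consequences.

(A) The input-output recurrence (8) holds up to $O(\varepsilon^{1/2})$. Its left side ranges over a finite set independent of $\varepsilon$, so (8) holds exactly.

(B) By observability, the labels determine $X_0$ up to $O(\tau/\varepsilon)$. Hence $V(x_0)$ is within $O(\tau)$ of $\varepsilon\mathcal L$, where $\mathcal L$ is a finite set independent of $\varepsilon$.

Let $V_-$ be the minimum of $V$ on $\Omega$. A segment of $\ell$ steps ending at a minimum has $-O(\varepsilon^2)\le\Delta\le0$. By (B), $V_-$ is within $O(\varepsilon^2)$ of $\varepsilon\mathcal L$.

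Consider the set $\Omega_+$ of points of $\Omega$ where $V\ge V_-+\varepsilon^{3/2}$. If such a point has $V\le V_-+2\varepsilon^{3/2}$, then (B) with $\tau=\varepsilon^2$ forces $\Delta>\varepsilon^2$. At the other points of $\Omega_+$, one has $\Delta\ge-O(\varepsilon^2)$. Thus $Q^\ell$ maps $\Omega_+$ into itself.

Along an orbit starting in $\Omega_+$, one would then have $V\ge V_-+\varepsilon^{3/2}-O(\varepsilon^2)$ forever. This contradicts the density of the orbit. So $\Omega_+$ is empty, and $\Delta\le\varepsilon^{3/2}$ on $\Omega$.

It follows that $y_n\in U_{j_n}$ for all $n$, and that (A) applies to every segment. By Lemma 5(a) and the overlap of segments, the labels along an orbit are either all equal or all consecutive.

*Step 3: the labels are not constant.* By (11) and the mean value theorem, for $x\in\Omega$ with label $j$,
$$
Q(x)=M_j\bigl(x+(\bar\lambda_j+\varepsilon^3\varphi_j(\theta))B\bigr)+d\,\bigl(\Gamma u_j+O(\varepsilon)\bigr). \tag{15}
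$$
Put $\omega_j=C(I-M_j)^{-1}$. Then
$$
\omega_j(Q(x)-x)=\Psi(\bar v_j)-\bar y_j-\varepsilon^3\theta+(h+O(\varepsilon))\,\varepsilon^3\varphi_j(\theta)+(1+O(\varepsilon))\,d .
$$
Here $|\varphi_j(\theta)|\le\kappa(1+|\theta|)$ and $d\ge K\varepsilon^3|\theta|-O(\varepsilon^3)$. By (9) and the choice of $K$, the right side is at least $q\varepsilon^2-O(\varepsilon^3)>0$. With a constant label $j$, the sequence $\omega_jx_n$ would therefore be unbounded. ∎

### Execution of the program

**Lemma 7.** For small $\varepsilon$, an orbit with $y_n\in J$ for all $n$ exists if and only if the program is immortal. In that case, there is such an orbit with $x_n=x^\circ+O(\varepsilon)$.

*Proof.* Suppose such an orbit exists. It is bounded, so its limit set contains a minimal set $\Omega$ with $C\Omega\subset J$. By Lemma 6 and (15), the deviations $\tilde x_j=x_j-\bar x_j$ along a round in $\Omega$ obey
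$$
\tilde x_{j+1}=M_j\bigl(\tilde x_j+\varepsilon^3\varphi_j(\theta_j)B\bigr)+d_j\bigl(\Gamma u_j+O(\varepsilon)\bigr),\qquad \theta_j=\frac{C\tilde x_j}{\varepsilon^3}. \tag{16}
$$
Except at steps $N$ and $2N$, the first term equals $W_j\tilde x_j$. At those two steps, $W_j=M_j$, and $\zeta_j$ is a multiple of $\zeta^{[1]}$ or $\zeta^{[2]}$, so $\zeta_jB=0$. By (10), every step therefore satisfies
$$
\zeta_{j+1}\tilde x_{j+1}\ge\zeta_j\tilde x_j+d_j/2 .
$$

The product over the round is $E_0Z_\mu E_0^{-1}$, where $\mu=(\det M)^{3N}+O(\varepsilon)\in(0,1)$. Hence $\zeta_{3N}=C/\mu$. Since $d_0=K|C\tilde x_0|$ and $K\ge4/\mu$,
$$
C\tilde x_{3N}-C\tilde x_0\ \ge\ (\mu-1)C\tilde x_0+\frac\mu2\sum_{j<3N}d_j\ \ge\ \frac\mu4\sum_{j<3N}d_j. \tag{17}
$$

Among the points of $\Omega$ at the beginning of a round, take one that maximizes $C\tilde x$. By (17), all penalties along its forward orbit vanish.

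At the beginning of each link of type $i$, put $\xi=E_i^{-1}\tilde x/\varepsilon^3$. The link products preserve $\xi_1$ and $\xi_2$. By (6) and (16), step $N$ measures $\theta=\xi_2$ and adds $\varphi(\xi_2)$ to $\xi_1$. Step $2N$ does the same with the coordinates exchanged. All tests are passed, since the penalties vanish. Thus the program is immortal.

Conversely, let $(\xi_1,\xi_2)$ pass all tests forever, and take
$$
x_0=\bar x_0+\varepsilon^3E_0(\xi_1,\xi_2,0,\dots,0)^\top .
$$
This vector is positive for small $\varepsilon$. By induction, the orbit follows (16) with zero penalties. Indeed, $\xi_3=\dots=\xi_m=0$ is preserved, so the test at step $0$ is passed. The instruction tests are passed by assumption, and the other tests by the choice of $L$. Hence $x_n=\bar x_n+O(\varepsilon^3)$ and $y_n\in U_n\subset J$ for all $n$. ∎

### Proof of Theorem 1

Property (i) follows from the construction and (5).

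If $y_n\notin J$, the dose is at least $F_1$ and the interval lies in $[\Phi_1,T^\circ]$. Positivity and (5) then give $y_{n+1}>2y^\circ$. From that step on, the solution is governed by the reference controller and converges to its 1-cycle.

The same estimate shows that the reference fixed point has output above $2y^\circ$, so the two return maps agree near it. A fixed point with output in $J$ would be a minimal set with a constant label, which Lemma 6 excludes. This proves (ii).

If the machine is mortal, Lemmas 1 and 7 show that every orbit has an output outside $J$. This proves (iii).

Otherwise, Lemma 7 gives a solution with $x(t_n^+)=x^\circ+B+O(\varepsilon)\le2(x^\circ+B)$ entrywise. By positivity and (5), its output stays below $\delta$. This proves (iv).

It remains to check that the controller can be computed. The matrices $E_i$, the links, and the directions $u_j$ do not depend on the machine. They solve first-order conditions with algebraic coefficients, so they can be fixed once as algebraic data. Algebraic values of $\gamma,\alpha_j,L,\kappa,K$ are computed from the program in the same way. Correcting only $m^2-1$ suitable gains per link makes the gains, and hence $Q$, semialgebraic in $\varepsilon$.

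Every constant in $O(\cdot)$, and every smallness requirement on $\varepsilon$, comes from an inequality about these data or about at most $\ell$ iterates of $Q$ in a known ball. The estimates on $\Omega$ were obtained by applying such inequalities to orbit segments. There are finitely many of them, and each is a first-order statement. Suitable integer constants and a rational $\varepsilon$ are therefore found by testing candidates with Tarski's algorithm. For this $\varepsilon$, all vertices of $F$ and $S$ are computable algebraic numbers. ∎

## VII. Dosing example

The model of neuromuscular blockade from [19], used for corridor design in [5], is a third-order chain with rates $\alpha$, $4\alpha$, and $10\alpha$. It is followed by a strictly monotone Hill function. That function can be absorbed into the modulation functions, so the model has the form (1), (2).

For any rational $\alpha>0$, Assumption 1 holds. Thus, even for one patient whose model is known exactly, no algorithm decides for all controllers tabulated in terms of the linear output whether every solution settles in the prescribed corridor.

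## Conclusions

Global attractivity of the 1-cycle under tabulated pulse-modulated feedback is decidable for one compartment. It is undecidable for every rational chain of three compartments with distinct rates, and for non-resonant longer chains. For these plants, every terminating test that is sufficient for global attractivity must miss some globally attractive controllers.

The constructed controllers are non-monotone on a short interval of outputs. They use smaller doses and longer intervals than the reference, and their tables grow with the machine. The result therefore does not settle the problem for everywhere monotone modulation functions or for laws with a fixed number of pieces. The second-order chain also remains open.

## References

[1] A. Medvedev and A. V. Proskurnikov, "Output corridor impulsive control of first-order continuous system with non-local attractivity analysis," arXiv:2604.01959, 2026.

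[2] A. Churilov, A. Medvedev, and A. Shepeljavyi, "Mathematical model of non-basal testosterone regulation in the male by pulse modulated feedback," *Automatica*, vol. 45, pp. 78–85, 2009.

[3] A. V. Proskurnikov, H. Runvik, and A. Medvedev, "Cycles in impulsive Goodwin's oscillators of arbitrary order," *Automatica*, vol. 159, 111379, 2024.

[4] A. Medvedev, A. V. Proskurnikov, and Z. T. Zhusubaliyev, "Output corridor control via design of impulsive Goodwin's oscillator," *American Control Conference*, pp. 5419–5424, 2024.

[5] A. Medvedev and A. V. Proskurnikov, "Solvability of the output corridor control problem by pulse-modulated feedback," arXiv:2601.12210, 2026.

[6] A. Medvedev, A. V. Proskurnikov, and Z. T. Zhusubaliyev, "Nonlinear dynamics in pulse-modulated feedback drug dosing," arXiv:2502.19878, 2025.

[7] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.*, vol. 62, pp. 442–462, 2001.

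[8] M. Korda, "Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity," arXiv:2102.02273, 2021.

[9] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[10] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[11] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[12] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, pp. 2354–2357, 1990.

[13] J. Kari and N. Ollinger, "Periodicity and immortality in reversible computing," *Mathematical Foundations of Computer Science*, LNCS 5162, pp. 419–430, 2008.

[14] W. A. Coppel, "The solution of equations by iteration," *Proc. Cambridge Philos. Soc.*, vol. 51, pp. 41–43, 1955.

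[15] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[16] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, pp. 59–88, 1995.

[17] D. Aeyels and J. L. Willems, "Pole assignment for linear time-invariant systems by periodic memoryless output feedback," *Automatica*, vol. 28, pp. 1159–1168, 1992.

[18] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, pp. 1–33, 1990.

[19] M. M. da Silva, T. Wigren, and T. Mendonça, "Nonlinear identification of a minimal neuromuscular blockade model in anesthesia," *IEEE Trans. Control Syst. Technol.*, vol. 20, pp. 181–188, 2012.
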